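# Minimax Off-policy Learning under Truncation by Death with Any Number of Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outcome is undefined after death, two policies are compared on the patients who would survive under both. With two treatments, these comparisons reduce to a survivor value function, which is identified under monotonicity and principal ignorability. We determine what is possible with more treatments and without these assumptions. With three treatments, every policy in a class can lose to another by $1/3$ of the outcome range, and three consistency requirements force the decision-maker to randomize. We find the exact worst-case regret of the best randomized policy with $K$ treatments. It is $0$ under both assumptions, $1/8$ under either one alone, and $(K-1)/(3K)$ under neither. If monotonicity holds and treatment decides survival for a fraction $\theta\le 1/2$ of patients, it is $\theta/4$ for every $K$. For $K\ge3$, this beats the $\theta/3$ attainable by a single policy chosen with knowledge of all potential outcomes. Finally, we construct a learner that needs neither principal ignorability nor any model for survival or outcome. In a randomized trial it attains the corresponding constants at the root-$n$ rate, and we prove a nearly matching lower bound.

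## 1. Introduction

Off-policy evaluation (OPE) estimates from logged data how well a treatment policy would perform. Off-policy learning (OPL) searches a class of policies for the best one (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Both tasks presuppose a value function, which assigns one number to each policy.

It is unclear what this number should be when patients can die before the outcome is measured. In critical care, quality of life exists only for survivors, and different treatments leave different survivors. Principal stratification therefore compares two treatments on the patients who would live under both (Robins, 1986; Frangakis & Rubin, 2002). Chu et al. (2023) turned this comparison into a *survivor value function*. They identified it under monotonicity and principal ignorability, built multiply robust estimators, and maximized them over a policy class. They closed by asking how OPL should proceed when the two assumptions fail.

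Their construction also depends on there being two treatments. With three doses, each pair has its own common survivors, and the comparisons can be intransitive (Robins, 1986; Wang et al., 2017). This leaves two questions. What should a survivor-optimal policy be in general? How closely can it be learned, with and without the untestable assumptions?

We make four contributions.

- First, we show that the difficulty is not special to the survivor effect. For any lower semicontinuous comparison of two potential outcomes, a fixed ranking of marginal outcome distributions does as well in the worst case as a treatment chosen with knowledge of their joint law.
- Second, we show that every rule satisfying three consistency requirements selects a randomized policy that no competitor beats among their common survivors. With two treatments, this recovers the survivor-optimal policy of Chu et al.
- Third, we give the sharp worst-case regret of every randomized policy under each combination of the two assumptions. Our main result, Theorem 4.2, gives the exact price of dropping each assumption for any number of treatments.
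- Fourth, we give an OPL method that attains the constants for the models without principal ignorability, up to a root-$n$ term. It is model-free in a trial and doubly robust in an observational study. Without restrictions on the nuisance functions, principal ignorability cannot improve its leading term under monotonicity.

## 2. Preliminaries

### 2.1. Setup

Let $A\in\{1,\dots,K\}$ be the treatment, $X$ the covariates, and $C$ the censoring indicator. The potential outcome $Z(a)$ is either death, written $\dagger$, or a number $Y(a)\in[0,1]$, with larger values preferred. Let $S(a)=\mathbb I\{Z(a)\ne\dagger\}$. Any product containing a factor $S(a)=0$ is read as zero.

A *population* $P$ is a law of $(X,Z(1),\dots,Z(K))$. Define
$$p_a(x)=P\{S(a)=1\mid X=x\},\qquad \mu_a(x)=\mathbb E[Y(a)\mid S(a)=1,X=x].$$
A patient is *protectable* if $S(a)$ is not constant in $a$.

The data are $n$ independent copies of $(X,A,C)$, together with $Z(A)$ when $C=0$.

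**Assumption 2.1.** For each $a$, $\mathbb I(A=a,C=0)$ is independent of $Z(a)$ given $X$, and $e_a(X)=P(A=a,C=0\mid X)>0$.

We maintain this assumption throughout. It identifies the law of each pair $(X,Z(a))$. We write $P'\sim P$ if two populations agree on these $K$ laws. The next two assumptions link different treatment arms and are optional.

**Assumption 2.2 (Monotonicity).** $S(1)\le\dots\le S(K)$ almost surely.

**Assumption 2.3 (Principal ignorability).** For each $a$, $\mathbb E[Y(a)\mid S(1),\dots,S(K),X]=\mu_a(X)$ on $\{S(a)=1\}$.

For $K=2$, the two together are Assumptions 3.3 and 3.4 of Chu et al. We write $\mathcal M_{\rm mon+pi}$, $\mathcal M_{\rm mon}$, $\mathcal M_{\rm pi}$ and $\mathcal M_{\rm none}$ for the models that impose both, one, or neither.

### 2.2. Problem Formulation

Let $\Pi$ be a finite class of policies, each mapping covariates to treatments. Infinite classes are covered by Remark 5.3. Put $\phi(z',z)=z'-z$ if neither argument is $\dagger$, and $\phi(z',z)=0$ otherwise. The *survivor contrast* of two policies is
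$$\Delta_P(\pi',\pi)=\mathbb E\,\phi\{Z(\pi'(X)),Z(\pi(X))\}.$$
It is the average causal effect among their common survivors, multiplied by the size of that group.

When $K=2$, a patient on whom the policies disagree survives under both exactly when that patient is an always-survivor. Hence
$$\Delta_P(\pi',\pi)=P\{S(1)=S(2)=1\}\,\{V(\pi')-V(\pi)\},\tag{1}$$
where $V$ is the survivor value function of Chu et al.

A *lottery* $Q$ is a distribution on $\Pi$, drawn afresh for each patient. It gives treatment $a$ at $x$ with probability $\lambda^Q_a(x)=Q\{\pi:\pi(x)=a\}$. We extend $\Delta_P$ bilinearly to lotteries and define
$$\mathrm{Reg}_P(Q)=\max_{\pi\in\Pi}\Delta_P(\pi,Q).$$
Since $\Delta_P(Q,Q)=0$, regret is nonnegative. We call $Q$ *survivor-optimal* if its regret is zero. Such a lottery exists because a skew-symmetric matrix game has value zero. By (1), for $K=2$ and a nonempty always-survivor stratum, these are the lotteries on maximizers of $V$.

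### 2.3. Existing Approaches

(i) *A fixed stratum.* One can average the outcome over patients who survive all $K$ treatments. Park et al. (2025) do so for multi-stage regimes. This gives a value function, but adding a dangerous treatment changes the stratum and can reverse the ranking of the others.

(ii) *Partial identification.* Bounds on a two-arm survivor effect are due to Zhang & Rubin (2003), Imai (2008) and Lee (2009). Huang & Jiang (2026) learn policies from sharp bounds under monotonicity, and Park et al. (2026) learn maximin policies under violations of principal ignorability. Ji et al. (2023) use duality to obtain bounds that remain valid under misspecified models. Manski (2007) and Stoye (2007) showed that randomization lowers minimax regret under partial identification.

(iii) *Intransitive comparisons.* Our survivor-optimal lottery is a maximal lottery in the sense of Fishburn (1984), called a von Neumann winner in contextual dueling bandits (Dudík et al., 2015). In those settings the pairwise comparisons are observed. Here, each patient reveals only one side of a comparison.

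We are not aware of earlier work that determines the minimax survivor regret with more than two treatments, or attains it without nuisance models.

## 3. Impossibility and the Survivor-optimal Lottery

**Example 3.1.** Consider the population in Table 1, and let $\Pi$ consist of the three constant policies. Monotonicity holds, and so does principal ignorability if $X$ records the patient's type.

*Table 1. Potential outcomes in a population with no best treatment.*

| Type | Probability | $Z(1)$ | $Z(2)$ | $Z(3)$ |
|---|---|---|---|---|
| Robust | $2/5$ | $1/2$ | $1$ | $0$ |
| Frail | $3/5$ | $\dagger$ | $0$ | $1$ |

Here $\Delta_P(2,1)=\Delta_P(3,2)=\Delta_P(1,3)=1/5$. No value function agrees with all three signs. Every treatment has regret $1/5$, and the only survivor-optimal lottery is uniform.

Under principal ignorability, the unrestricted policy $\arg\max_a\mu_a(x)$ is unbeaten. A best policy can therefore fail to exist for two reasons: the policy class is restricted, or the assumption fails.

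One might hope to repair the problem with a different estimand. Let outcomes lie in any standard Borel space. A *comparison* is a bounded function $\Psi$ of the law of $(Z(b),Z(a))$ that is lower semicontinuous in total variation. Positive values favor $b$. The survivor contrast is one example, and the probability of benefit minus the probability of harm is another. Define
$$c(\Psi)=\sup\ \min_a\max_b\Psi\{\mathrm{law}(Z(b),Z(a))\},$$
where the supremum is over all finite sets of treatments and all joint laws. This is the worst-case regret of a single treatment chosen with knowledge of the joint law.

**Theorem 3.2.** *For every comparison $\Psi$, there is a total order on marginal outcome distributions with the following property. In every finite set of treatments, and under every joint law, a treatment with the highest-ranked marginal has regret at most $c(\Psi)$.*

In particular, if a comparison always admits an unbeaten treatment, then one is determined by the marginals that a randomized trial identifies. Bikhchandani & Segal (2011) proved that transitive regret-based preferences depend only on marginals, by a related cycling argument. Theorem 3.2 assumes no transitivity and is quantitative.

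We next show what must replace maximization. A *problem* is a population with finitely many covariate values, together with a labelled list of policies $(\pi_l)_{l\in L}$. A *rule* selects a nonempty set of lotteries on $L$ for every problem in a given model.

**Definition 3.3.** A rule is *consistent* if it has three properties.

- **Clear winner.** If $\Delta_P(\pi_l,\pi_k)>0$ for every $k\ne l$, it selects only the point mass at $l$.
- **Duplicates.** If it selects $Q$ and $\sigma:L'\to L$ is onto, then for the list $(\pi_{\sigma(l)})_{l\in L'}$ it selects every lottery whose image under $\sigma$ is $Q$.
- **Subgroups.** If it selects $Q$ in each of finitely many problems with the same labels, it selects $Q$ in their mixture. In the mixture, the subgroup is added to the covariates, and policy $l$ acts in each subgroup as before.

Maximizing $V$ with two treatments has all three properties.

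**Theorem 3.4.** *Fix $K$ and any of the four models. The rule that selects all survivor-optimal lotteries is consistent, and every consistent rule selects only survivor-optimal lotteries. Consequently, for $K\ge3$, every consistent rule must sometimes randomize, even under $\mathcal M_{\rm mon+pi}$.*

This is the counterpart, for truncated outcomes, of the characterization of maximal lotteries in voting (Brandl et al., 2016; Brandl & Brandt, 2026). Our proof adapts the method of duplicating and averaging used in that literature (see also Brandl & Brandt, 2019).

## 4. Sharp OPE and the Price of Each Assumption

For $P$ in a model $\mathcal M$, the best guarantee available with unlimited data is
$$r_{\mathcal M}(P,\Pi)=\min_Q\ \sup_{P'\in\mathcal M,\ P'\sim P}\mathrm{Reg}_{P'}(Q).$$

To compute it, fix $x$, and let $q_a$ be the quantile function of $Y(a)$ given $S(a)=1$ and $X=x$. For $0\le t\le p_a$, let
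$$L_a(t)=\int_0^t q_a(s/p_a)\,ds,\qquad U_a(t)=\int_0^t q_a(1-s/p_a)\,ds.$$
If $\mathcal M$ imposes principal ignorability, replace both by $t\mu_a$. Let $T_{ab}=\{p_a\wedge p_b\}$ if $\mathcal M$ imposes monotonicity, and $T_{ab}=[(p_a+p_b-1)_+,\,p_a\wedge p_b]$ otherwise. Put $\bar\delta_x(a,a)=0$ and
$$\bar\delta_x(b,a)=\max_{t\in T_{ab}}\{U_b(t)-L_a(t)\}\quad(b\ne a),\qquad \bar\Delta(\pi',\pi)=\mathbb E\,\bar\delta_X\{\pi'(X),\pi(X)\}.$$
Each $\bar\delta_x(b,a)$ is a standard two-arm bound. The next theorem shows that all the bounds involving one competitor are attained together.

**Theorem 4.1.** *Let $\mathcal M$ be any of the four models and let $P\in\mathcal M$. For every policy $\pi'$ and lottery $Q$,*
$$\max_{P'\in\mathcal M,\ P'\sim P}\Delta_{P'}(\pi',Q)=\bar\Delta(\pi',Q).$$
*Hence $r_{\mathcal M}(P,\Pi)=\min_Q\max_{\pi'\in\Pi}\bar\Delta(\pi',Q)$, which is a linear program.*

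We now evaluate the worst case of this program.

**Theorem 4.2.** *The following suprema are over all populations in the model and all finite policy classes.*

*(i) For $K\ge2$, $\sup r_{\mathcal M}(P,\Pi)$ is given by the lottery column of Table 2.*

*(ii) For $K\ge3$, the worst-case regret of the best single policy is $1/3$ in each model. This holds whether the policy is chosen from the identified laws or with full knowledge of $P$.*

*(iii) Suppose that monotonicity holds and at most a fraction $\theta$ of patients are protectable. Then*
$$\sup r_{\mathcal M_{\rm mon}}(P,\Pi)=\min\Big\{\frac\theta4,\frac18\Big\}\quad(K\ge2),\qquad \sup\min_{\pi\in\Pi}\mathrm{Reg}_P(\pi)=\frac\theta3\quad(K\ge3).$$

*Table 2. Exact worst-case regret.*

| Assumptions | Lottery | Single policy ($K\ge 3$) |
|---|---|---|
| Both | $0$ | $1/3$ |
| Monotonicity only | $1/8$ | $1/3$ |
| Principal ignorability only | $1/8$ | $1/3$ |
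| Neither | $(K-1)/(3K)$ | $1/3$ |

Under monotonicity with $K\ge3$, the freedom to randomize is thus worth more in the worst case than knowledge of every counterfactual.

For two constant policies, the value $1/8$ follows by applying Manski's fractional rule to Lee's bounds. With $K$ treatments, bounding the width of each pairwise interval separately gives only $(K-1)/(4K)$. Theorem 4.2 shows that the true price does not grow with $K$.

The proof bounds $\phi$ by functions that are additive across arms, and hence have identified means. Let
$$G_a=S(a)Y(a),\qquad B_a=S(a)\{1-Y(a)\},\qquad W_a=(G_a,B_a),$$
and $W=(W_1,\dots,W_K)$. For $b\ne a$ and symmetric weights $\alpha_{ab}\in[0,1]$, define
$$h^{\rm free}(b,a)=\tfrac13\{1+(G_b-B_b)-(G_a-B_a)\},$$
$$h^{\alpha}(b,a)=\begin{cases}(1-\alpha_{ab})(G_b-G_a)+\alpha_{ab}B_a,&b>a,\\ (1-\alpha_{ab})(B_a-B_b)+\alpha_{ab}G_b,&b<a.\end{cases}$$
Both are set to zero when $b=a$. Write $h^0$ for the choice $\alpha\equiv0$.

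The key choice of $\alpha$ depends on the lottery itself. Given treatment probabilities $\lambda$, cut $[0,1]$ into consecutive intervals $I_1,\dots,I_K$ of lengths $\lambda_1,\dots,\lambda_K$. Let $\alpha_{ab}$ be the probability that independent uniform points of $I_a$ and $I_b$ are more than $1/2$ apart, with $\alpha_{ab}=0$ if $\lambda_a\lambda_b=0$. Call the resulting function $h^{\rm rank}$.

For each of the three functions $h$, put $H(b,\lambda;W)=\sum_a\lambda_ah(b,a)$.

**Lemma 4.3.** *Fix $\lambda$ and one patient's potential outcomes, assumed monotone in the cases $h^0$ and $h^{\rm rank}$. Then $\phi\{Z(b),Z(a)\}\le h(b,a)$ for all $a,b$, and*
$$\sum_b\lambda_bH(b,\lambda;W)\le\begin{cases}(K-1)/(3K),&h=h^{\rm free},\\ \{S(K)-S(1)\}/4,&h=h^0,\\ 1/8,&h=h^{\rm rank}.\end{cases}$$

## 5. From Sharp OPE to OPL

The matrix $\bar\Delta$ involves survival probabilities and outcome distributions given $X$. If it can be estimated with entrywise error $\varepsilon$, solving the estimated game gives regret at most $r_{\mathcal M}+2\varepsilon$. Under $\mathcal M_{\rm mon+pi}$, the scores of Chu et al. can be used for each pair of treatments. With rich covariates, however, such estimates require nuisance models.

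Lemma 4.3 avoids these models because it holds patient by patient. Let $w_a(x)=\mathbb E[W_a\mid X=x]$. Take working functions $\hat e_a\in(0,1]$ and $\hat w_a\in[0,1]^2$, either fixed or fitted on independent data, on which we condition. Define
$$\Gamma_a=\hat w_a(X)+\frac{\mathbb I(A=a,C=0)}{\hat e_a(X)}\{W_a-\hat w_a(X)\},$$
and let $\Gamma^{(i)}=(\Gamma_1,\dots,\Gamma_K)$ be the scores of patient $i$. Since $H$ is affine in $W$, it can be evaluated at these scores.

Algorithm 1 applies exponential weights (Freund & Schapire, 1999) in one pass through the logged data.

> **Algorithm 1** Survivor lottery learning
>
> **Input:** A policy class $\Pi$, a function $h$, and a step size $\tau$.
>
> Let $Q_1$ be uniform on $\Pi$.
>
> **for** $i=1$ **to** $n$ **do**
>
> 1. Compute $\hat H_i(\pi)=H\{\pi(X_i),\lambda^{Q_i}(X_i);\Gamma^{(i)}\}$ for each $\pi\in\Pi$.
> 2. Set $Q_{i+1}(\pi)\propto Q_i(\pi)\exp\{\tau\hat H_i(\pi)\}$.
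>
> **end for**
>
> **Output:** $\hat Q=n^{-1}\sum_{i=1}^nQ_i$.

**Theorem 5.1.** *Let $N=|\Pi|\ge2$. Suppose that $1/\hat e_a\le v$ and $e_a/\hat e_a^2\le v$ for all $a$, and that $n\ge v\log N$. Take $\tau=\{\log N/(6vn)\}^{1/2}$. Then*
$$\mathbb E\,\mathrm{Reg}_P(\hat Q)\le c+10\sqrt{\frac{v\log N}{n}}+4\beta,\tag{2}$$
*where*
$$\beta=\mathbb E\max_a\Big|\frac{e_a(X)}{\hat e_a(X)}-1\Big|\,\|w_a(X)-\hat w_a(X)\|_\infty.$$
*For $h^{\rm free}$, $c=(K-1)/(3K)$. Under monotonicity with protectable fraction at most $\theta$, $c=\theta/4$ for $h^0$ and $c=1/8$ for $h^{\rm rank}$.*

The term $\beta$ vanishes if either working model is correct. In an uncensored trial with equal allocation, take $\hat e_a=1/K$ and $\hat w_a=0$. The regret is then at most $c+10\sqrt{K\log N/n}$, with no condition on the covariates, the survival probabilities or the outcome regressions.

**Theorem 5.2.** *Let $K\ge2$, $d\ge1$, $n\ge Kd$ and $0\le\theta\le1/2$, and consider an uncensored trial with equal allocation. There is a class $\Pi$ of $K^{d+1}$ policies such that every estimated lottery on $\Pi$ satisfies*
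$$\sup_P\ \mathbb E\,\mathrm{Reg}_P(\hat Q)\ge\frac\theta4+\frac{1-2\theta}{32}\sqrt{\frac{Kd}{n}}.$$
*The supremum is over $P\in\mathcal M_{\rm mon+pi}$ with protectable fraction $\theta$.*

For fixed $\theta<1/2$, Algorithm 1 therefore has the exact leading constant, and its sampling term is optimal up to a factor of order $\sqrt{\log K}$. The lower bound holds even under principal ignorability. That assumption identifies the contrast, but improves the leading term only when the nuisance functions are also restricted. This is an instance of the phenomenon described by Robins & Ritov (1997).

*Remark 5.3.* Suppose that $\Pi$ is countable and has at most $N$ distinct restrictions to any $n$ points. Keep one representative of each restriction to an independent sample of $n$ covariates. By symmetrization and Massart's lemma, the largest probability that a policy disagrees with its representative has expectation at most $4\sqrt{\log N/n}$. Running Algorithm 1 on the representatives therefore adds at most $8\sqrt{\log N/n}$ to (2). This covers linear policies with rational coefficients.

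*Remark 5.4.* Like $V$, the survivor contrast gives no credit for saving lives, so it should not be used alone. One option is to restrict $\Pi$ to policies that meet a survival constraint, which every lottery on $\Pi$ then meets. Another is to add $\kappa\{S(b)-S(a)\}$, with $\kappa\ge0$, to both $\phi$ and $h$. This term is identified and skew-symmetric, so it cancels in the sum in Lemma 4.3. The upper bounds for lotteries in Theorem 4.2 are unchanged. Theorem 5.1 holds with $\tau$ divided by $1+2\kappa$ and the last two terms of (2) multiplied by $1+2\kappa$.

## 6. A Worked Example

Return to Table 1. Suppose that frailty is not recorded and only monotonicity is assumed.

Averaging over patients who survive all three treatments would select treatment 2. Yet treatment 3 keeps exactly the same patients alive and has a mean outcome higher by $1/5$.

With rows indexed by the competitor, Theorem 4.1 gives
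$$\bar\Delta=\frac15\begin{pmatrix}0&1&1\\1&0&-1\\1&1&0\end{pmatrix}.$$
The lottery $(1/2,0,1/2)$ has regret at most $1/10$ in every compatible population. It is minimax, since the first and third rows sum to at least $1/5$ in each column. Every single treatment has twice this regret in the true population.

## 7. Conclusion and Future Direction

A value function represents survivor comparisons when there are two treatments, but in general no longer does when there are three. Consistent rules then select an equilibrium lottery. We determined the exact worst-case cost of removing monotonicity, principal ignorability, or both. For the models without principal ignorability, a trial attains this cost at the root-$n$ rate without nuisance models.

Our results have three limits. Algorithm 1 attains the worst-case constant, whereas the value $r_{\mathcal M}(P,\Pi)$ of a particular population can be smaller. Its running time is linear in $|\Pi|$. A factor $\sqrt{\log K}$ also separates the sampling terms in our two bounds.

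Appendix B extends the minimax formula and the learner to other comparisons and to partially ordered treatments. Evaluating that formula for the orders that arise in multi-stage treatment is a natural next problem.

## A. Technical Proofs

### A.1. Proof of Theorem 3.2

*Proof.* Write $\nu\to\nu'$ if some joint law $\chi$ with marginals $(\nu',\nu)$ has $\Psi(\chi)>c(\Psi)$. We show that this relation has no cycle, including cycles of length one.

Suppose that $\nu_0\to\nu_1\to\dots\to\nu_k=\nu_0$, with witnesses $\chi_0,\dots,\chi_{k-1}$. Let $M\ge3$ be a multiple of $k$, and extend both sequences periodically to $\mathbb Z_M$.

We construct a population with $M$ treatments. For each patient, draw $s$ uniformly from $\mathbb Z_M$ and draw $Z(s+1)\sim\nu_{s+1}$. Then, for $i=s+1,\dots,s+M-1$ in turn, draw $Z(i+1)$ given $Z(i)$ from the conditional law specified by $\chi_i$.

Given $s\ne i$, the pair $(Z(i+1),Z(i))$ has law $\chi_i$. Its unconditional law is therefore within $1/M$ of $\chi_i$ in total variation. There are only $k$ witnesses, so by lower semicontinuity all $M$ consecutive comparisons exceed $c(\Psi)$ when $M$ is large. Every treatment then has regret greater than $c(\Psi)$, contradicting the definition of $c(\Psi)$.

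The transitive closure of $\to$ is thus a strict partial order. By Szpilrajn's theorem it extends to a strict total order $\prec$. If treatment $a$ has the highest marginal, then $\mathrm{law}\,Z(a)\to\mathrm{law}\,Z(b)$ fails for every $b$. Its regret is therefore at most $c(\Psi)$. □

### A.2. Proof of Theorem 3.4

*Proof.* Consider first the rule that selects all survivor-optimal lotteries. If $l$ is a clear winner, then $\Delta_P(\pi_l,Q)\le0$ forces $Q(l)=1$. Duplicating policies leaves regret unchanged. Each inequality $\Delta_P(\pi_l,Q)\le0$ is preserved by mixing subgroups. The rule is therefore consistent.

Conversely, suppose that a consistent rule selects $Q$ and that $\Delta_P(\pi_b,Q)>0$ for some $b\in L$. The set
$$O=\{Q':\Delta_P(\pi_b,Q')>0\}$$
is a relatively open neighborhood of $Q$ in the simplex. A sufficiently fine triangulation with rational vertices gives a convex combination $Q=\sum_{j=1}^Jt_jQ^j$ of rational lotteries $Q^j\in O$. Choose also a rational $Q^0\in O$ with full support, and put $t_0=0$. Let $M$ be a common denominator of all the $Q^j$.

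Define the label set
$$L'=\{*\}\cup\big(\{0,\dots,J\}\times\mathbb Z_M\big),$$
and the lottery $Q'(*)=0$, $Q'(j,i)=t_j/M$. Choose $\sigma(j,\cdot):\mathbb Z_M\to L$ so that it takes each value $l$ exactly $MQ^j(l)$ times. For $s\in\mathbb Z_M$, let
$$\sigma_s(*)=b,\qquad \sigma_s(j,i)=\sigma(j,i+s).$$

Each $\sigma_s$ is onto, because $Q^0$ has full support, and each maps $Q'$ to $Q$. By the duplicates property, the rule selects $Q'$ in each of the $M$ problems $(P,(\pi_{\sigma_s(l)})_{l\in L'})$. By the subgroups property, it selects $Q'$ in their uniform mixture. The mixture remains in the model, since the subgroup is a covariate.

In the mixture, the contrast of $*$ against $(j,i)$ is
$$\frac1M\sum_s\Delta_P(\pi_b,\pi_{\sigma(j,i+s)})=\Delta_P(\pi_b,Q^j)>0.$$
So $*$ is a clear winner, which contradicts $Q'(*)=0$.

The last assertion follows from Example 3.1, with copies of treatment 3 added if $K>3$. □

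### A.3. Proof of Theorem 4.1

*Proof.* Condition on $X=x$ and let $b\ne a$. In any compatible population, the event $E=\{S(a)=S(b)=1\}$ has some probability $t\in T_{ab}$. Rearrangement gives
$$\mathbb E[Y(b)\mathbb I_E]\le U_b(t),\qquad \mathbb E[Y(a)\mathbb I_E]\ge L_a(t).$$
Under principal ignorability, these expectations equal $t\mu_b$ and $t\mu_a$. Hence $\Delta_{P'}\le\bar\Delta$.

For attainment, let $b=\pi'(x)$. For each $a\ne b$, let $t_a$ be the smallest maximizer in the definition of $\bar\delta_x(b,a)$. It is measurable in $x$, since the objective is measurable in $x$ and continuous in $t$. Draw $R$ uniformly on $(0,1)$.

- Under treatment $b$, the patient survives if $R<p_b$ and then has outcome $q_b(1-R/p_b)$.
- Under $a\ne b$, the patient survives if $R<t_a$ or $p_b\le R<p_b+p_a-t_a$. Put $R_a=R$ in the first case and $R_a=R-p_b+t_a$ in the second. The outcome is $q_a(R_a/p_a)$.

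Since $t_a\in T_{ab}$, the two intervals for $a$ are disjoint subsets of $[0,1]$ with total length $p_a$. Given survival, $R_a$ is uniform on $(0,p_a)$. Each arm therefore has the correct law.

The common survivors of $a$ and $b$ are $\{R<t_a\}$, so their contrast is $U_b(t_a)-L_a(t_a)$. This holds simultaneously for all $a\ne b$.

Under monotonicity, $t_a=p_a\wedge p_b$. The survivors of $a$ are then $\{R<p_a\}$, so the construction is monotone. Under principal ignorability, draw the outcomes from their survivor distributions independently of $R$ instead. That assumption then holds, and the contrast is $t_a(\mu_b-\mu_a)$.

In each case, $\Delta_{P'}(\pi',\pi)=\bar\Delta(\pi',\pi)$ for every $\pi$. Averaging over $\pi\sim Q$ proves the first claim. The second follows by exchanging the suprema over $\pi'$ and $P'$. □

### A.4. Proof of Lemma 4.3

*Proof.* The case $a=b$ is immediate. Take $h^{\rm free}$ and $a\ne b$. If the patient survives both treatments, the claimed inequality is $y\le1/3+2y/3$ for $y=Y(b)-Y(a)\le1$. Otherwise $\phi=0$, at least one of $G_a-B_a$ and $G_b-B_b$ is zero, and both lie in $[-1,1]$. Thus $h^{\rm free}\ge0$. The skew-symmetric terms cancel in the double sum, leaving
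$$\sum_{a,b}\lambda_a\lambda_bh^{\rm free}(b,a)=\frac13\Big(1-\sum_a\lambda_a^2\Big)\le\frac{K-1}{3K}.$$

Now assume monotonicity.

- If $b>a$, then $\phi=S(a)\{Y(b)-Y(a)\}$. This is at most $G_b-G_a$ and at most $B_a$.
- If $b<a$, then $\phi=S(b)[\{1-Y(a)\}-\{1-Y(b)\}]$. This is at most $B_a-B_b$ and at most $G_b$.

Hence $\phi\le h^\alpha$ for every $\alpha$. Adding the two orders of each pair and using $G_a+B_a=S(a)$ gives
$$\sum_{a,b}\lambda_a\lambda_bh^\alpha(b,a)=\sum_{a<b}\lambda_a\lambda_b\big[(1-\alpha_{ab})\{S(b)-S(a)\}+\alpha_{ab}S(a)\big].\tag{3}$$

Let $\rho=\sum_a\lambda_a\{1-S(a)\}$. For $\alpha\equiv0$, (3) equals $\rho(1-\rho)$. This is at most $1/4$, and it vanishes unless $S(K)-S(1)=1$.

For $h^{\rm rank}$, monotonicity implies that the intervals of the fatal treatments make up $[0,\rho]$. For $a<b$, the number $\lambda_a\lambda_b\alpha_{ab}$ is the area of $\{(s,t)\in I_a\times I_b:t-s>1/2\}$. Therefore (3) is at most the total area of the following two subsets of $[0,1]^2$:
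$$D_1=\{s<\rho<t,\ t-s\le\tfrac12\},\qquad D_2=\{\rho<s,\ t-s>\tfrac12\}.$$

If $\rho\le1/2$, then
$$|D_1|=\int_0^\rho(s+\tfrac12-\rho)\,ds=\frac{\rho(1-\rho)}2,\qquad |D_2|=\frac{(1/2-\rho)^2}{2},$$
and the sum is exactly $1/8$. If $\rho\ge1/2$, then $D_2$ is empty and
$$|D_1|=\int_\rho^1(\rho-t+\tfrac12)\,dt=\frac{\rho(1-\rho)}2\le\frac18.\qquad\square$$

### A.5. Proof of Theorem 4.2

*Proof.* **Step 1: Upper bounds for lotteries.** By Theorem 4.1 and the minimax theorem,
$$r_{\mathcal M}(P,\Pi)=\max_{Q'}\min_Q\bar\Delta(Q',Q)\le\max_Q\bar\Delta(Q,Q).\tag{4}$$
Under $\mathcal M_{\rm mon+pi}$, $\bar\Delta$ is skew-symmetric, so the right side is zero.

Under $\mathcal M_{\rm mon}$ or $\mathcal M_{\rm none}$, fix $Q$ and $\pi'$, and let $P'$ attain the maximum in Theorem 4.1. Lemma 4.3 gives
$$\bar\Delta(\pi',Q)\le\mathbb E_{P'}H\{\pi'(X),\lambda^Q(X);W\}=\mathbb E_PH\{\pi'(X),\lambda^Q(X);W\}.$$
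The equality holds because $H$ is affine in $W$, with coefficients that depend only on $X$. Average over $\pi'\sim Q$ and apply the second part of the lemma. This bounds $\bar\Delta(Q,Q)$ by $\min\{\theta/4,1/8\}$ under monotonicity, and by $(K-1)/(3K)$ in general.

Under $\mathcal M_{\rm pi}$, the interval $T_{ab}$ has length $\min\{p_a,p_b,1-p_a,1-p_b\}\le1/2$. Hence $\bar\delta_x(b,a)+\bar\delta_x(a,b)\le|\mu_b-\mu_a|/2$. With $F(y)=\sum_a\lambda_a\mathbb I(\mu_a\le y)$,
$$\sum_{a,b}\lambda_a\lambda_b\bar\delta_x(b,a)\le\frac12\sum_{a<b}\lambda_a\lambda_b|\mu_b-\mu_a|=\frac12\int_0^1F(y)\{1-F(y)\}\,dy\le\frac18.$$
Taking $\lambda=\lambda^Q(x)$ and averaging over $X$ bounds (4) by $1/8$.

**Step 2: Lower bounds for lotteries.**

*Monotonicity only.* For $\sigma\in\{0,1\}$, define a population $P_\sigma$ with two equally likely unobserved types:
$$(Z(1),\dots,Z(K))=(\tfrac12,\sigma,\dots,\sigma)\quad\text{or}\quad(\dagger,1-\sigma,\dots,1-\sigma).\tag{5}$$
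Both populations are monotone, and $P_0\sim P_1$. Take the constant policies. A lottery with weight $t$ on treatment 1 has regret $t/4$ under $P_1$ and $(1-t)/4$ under $P_0$. The larger is at least $1/8$.

For $\theta<1/2$, give these patients total probability $2\theta$, and give all others outcome $1$ under every treatment. The protectable fraction is then $\theta$, and the bound becomes $\theta/4$.

*Principal ignorability only.* Let $X$ take two equally likely values, with $p_1=p_2=1/2$ at both. Let $(\mu_1,\mu_2)$ be $(0,1)$ at one value and $(1,0)$ at the other. Take the constant policies 1 and 2. Then $\bar\Delta(1,2)=\bar\Delta(2,1)=1/4$, so the game has value $1/8$.

*Neither assumption.* Take no covariates and all $K$ constant policies, and let each $Z(a)$ be uniform on $\{\dagger,0,1\}$. The choice $t=1/3$ shows that $\bar\Delta(b,a)\ge1/3$ for $b\ne a$. Any lottery gives some $b$ weight at most $1/K$. Against that $b$, its worst-case regret is at least $(K-1)/(3K)$.

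**Step 3: Single policies.** Let $u(\dagger)=0$ and $u(y)=y-1/2$. The bound for $h^{\rm free}$ reads
$$\phi(z',z)\le\tfrac13+\tfrac23\{u(z')-u(z)\}.$$
A maximizer of the identified quantity $\mathbb E\,u\{Z(\pi(X))\}$ therefore has regret at most $1/3$.

For a patient who is not protectable, $\phi(z',z)=u(z')-u(z)$. Let $\xi=2/3$ for protectable patients and $\xi=1$ for the others. A maximizer of $\mathbb E[\xi\,u\{Z(\pi(X))\}]$, which can be found when $P$ is known, has regret at most $\theta/3$.

For the lower bound, let $X$ take each of the values $0,1,2$ with probability $\theta/3$, with potential outcomes $(\dagger,0,1,\dots,1)$ at all three. The remaining patients have a fourth covariate value and outcome $1$ under every treatment. Both assumptions hold.

For $j\in\mathbb Z_3$, let $\pi_j(x)=1+\{(j+x)\bmod3\}$ at the first three covariate values. Only the treatment pair $(3,2)$ contributes to $\Delta_P(\pi_{j+1},\pi_j)$, which therefore equals $\theta/3$. Each of the three policies has regret $\theta/3$. This completes (iii), and the case $\theta=1$ completes (ii). □

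### A.6. Proof of Theorem 5.1

*Proof.* **Step 1: Moments of the scores.** For each choice of $h$, we can write
$$H(b,\lambda;W)=k_0+\sum_ak_a^TW_a,$$
where the coefficients depend only on $(b,\lambda)$. They satisfy $\|k_b\|_1\le1$ and $\|k_a\|_1\le\lambda_a$ for $a\ne b$. Moreover, $|H|\le1$ whenever every $W_a$ lies in $[0,1]^2$. We have
$$H(b,\lambda;\Gamma)=H(b,\lambda;\hat w)+\frac{\mathbb I(C=0)}{\hat e_A}\,k_A^T(W_A-\hat w_A).$$
Since $v\ge1$, this is bounded in absolute value by $2v$. Its second moment given $X$ is at most
$$2+2\sum_a\frac{e_a}{\hat e_a^2}\|k_a\|_1^2\le2+4v\le6v.$$

By Assumption 2.1,
$$\mathbb E[\Gamma_a\mid X]-w_a=(e_a/\hat e_a-1)(w_a-\hat w_a).$$
Since $\sum_a\|k_a\|_1\le2$, replacing $W$ by $\Gamma$ changes the mean of $H$ by at most $2\beta$.

Let $\mathbb E_i$ denote expectation given the first $i-1$ observations, which determine $Q_i$. Put $\bar H_i(\pi)=\mathbb E_i\hat H_i(\pi)$. Lemma 4.3 gives
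$$\bar H_i(\pi)\ge\Delta_P(\pi,Q_i)-2\beta,\qquad \sum_\pi Q_i(\pi)\bar H_i(\pi)\le c+2\beta.\tag{6}$$

**Step 2: Exponential weights.** The condition on $n$ ensures that $2v\tau\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_i\exp\{\pm\tau\hat H_i(\pi)\}\le1\pm\tau\bar H_i(\pi)+6v\tau^2.\tag{7}$$
Define
$$\Phi_i=\sum_\pi\exp\Big\{\tau\sum_{s\le i}\hat H_s(\pi)\Big\},\qquad \Phi'_i=\sum_\pi\exp\Big[\tau\sum_{s\le i}\{\bar H_s(\pi)-\hat H_s(\pi)\}\Big].$$
We have $\Phi_i/\Phi_{i-1}=\sum_\pi Q_i(\pi)e^{\tau\hat H_i(\pi)}$. Iterating (7) and using (6) gives
$$\mathbb E\Phi_n\le N\exp\{n\tau(c+2\beta)+6vn\tau^2\},\qquad \mathbb E\Phi'_n\le N\exp(6vn\tau^2).$$

For every $\pi$, we have $\tau\sum_i\bar H_i(\pi)\le\log\Phi_n+\log\Phi'_n$. Jensen's inequality therefore yields
$$\mathbb E\max_\pi\frac1n\sum_i\bar H_i(\pi)\le c+2\beta+12v\tau+\frac{2\log N}{n\tau}=c+2\beta+4\sqrt{\frac{6v\log N}{n}}.$$
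Finally, $\Delta_P(\pi,\hat Q)=n^{-1}\sum_i\Delta_P(\pi,Q_i)$. The first inequality in (6) and $4\sqrt6<10$ give (2). □

### A.7. Proof of Theorem 5.2

*Proof.* Let $X=(J,I)$ with $J\in\{0,\dots,d\}$ and $I\in\mathbb N$. Let $\Pi$ contain all policies that depend only on $J$. Regret is then a sum over the $d+1$ cells. We first bound the Bayes regret with $I$ as independent noise, and then use $I$ to enforce principal ignorability.

**Step 1: The identification term.** Cell $0$ has probability $2\theta$ and follows (5), with $\sigma$ uniform on $\{0,1\}$. The law of the data does not depend on $\sigma$. By Step 2 of A.5, this cell contributes Bayes regret $2\theta/8=\theta/4$.

**Step 2: The sampling term.** Each cell $j\ge1$ has probability $(1-2\theta)/d$, and all its patients survive. Draw best treatments $a_j$ uniformly and independently, and let
$$Y(a)\sim\mathrm{Bernoulli}\{\tfrac12+\varepsilon\mathbb I(a=a_j)\},\qquad \varepsilon=\tfrac18\sqrt{Kd/n}\le\tfrac18.$$

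Fix all parameters except $a_j$. As a reference, take the data law in which every treatment in cell $j$ has mean $1/2$. Its Kullback–Leibler divergence from the data law with $a_j=a$ is at most
$$\frac{n}{Kd}\Big\{-\frac12\log(1-4\varepsilon^2)\Big\}\le\frac{4n\varepsilon^2}{Kd}=\frac1{16}.$$
By Pinsker's inequality, the total variation distance is below $1/4$. Averaged over $a_j$, the expected probability that $\hat Q$ assigns $a_j$ in cell $j$ is therefore at most $1/K+1/4\le3/4$. These cells together contribute at least $(1-2\theta)\varepsilon/4$.

**Step 3: Principal ignorability.** Let $I$ be uniform on $\{1,\dots,2M\}$ and independent of $J$. As a further parameter, draw a uniform permutation $g$ of this set. In cell $0$, assign the first type in (5) if $g(I)\le M$ and the second type otherwise.

For each $g$, survival is a function of $X$, so principal ignorability holds. Monotonicity, the protectable fraction, and all contrasts within $\Pi$ are unchanged.

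Conditionally on $I_1,\dots,I_n$ being distinct, the values $g(I_1),\dots,g(I_n)$ form a uniformly random tuple of distinct values, independent of the $I_i$. Ties in an independent uniform sample have probability $O(n^2/M)$. So the data law averaged over $g$ is within $O(n^2/M)$ in total variation of the law used in Steps 1 and 2.

Regret is bounded by one, so the Bayes regret is at least
$$\frac\theta4+\frac{(1-2\theta)\varepsilon}{4}-O(n^2/M).$$
Letting $M\to\infty$ proves the theorem. □

## B. General Comparisons and Restrictions

Let $\mathcal Z$ be a finite outcome set and let $\phi:\mathcal Z^2\to[-1,1]$ be any skew-symmetric function. Let $\mathcal T\subseteq\mathcal Z^K$ be a nonempty set of permitted potential-outcome vectors, and let $\mathcal M_{\mathcal T}$ be the model that imposes this restriction. Monotonicity along a partial order of treatments is one example. Define
$$\omega=\max\ \sum_{a,b}\lambda_a\lambda_b\,\mathbb E_{P_b}\phi\{Z(b),Z(a)\}.$$
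The maximum is over probability vectors $\lambda$ and laws $P_1,\dots,P_K$ on $\mathcal T$ that share the same one-dimensional marginals. Taking the laws equal shows that $\omega\ge0$.

**Theorem B.1.** *We have $\sup_{P,\Pi}r_{\mathcal M_{\mathcal T}}(P,\Pi)=\omega$. If the functions $e_a\ge\eta>0$ are known, a version of Algorithm 1 has expected regret at most $\omega+C_0\sqrt{\log|\Pi|/n}$, where $C_0$ depends only on $\mathcal Z$, $\mathcal T$ and $\eta$.*

*Proof.* For the lower bound, take maximizers $\lambda,P_1,\dots,P_K$. Let $X$ have $N$ independent coordinates with law $\lambda$, and let $\pi_j(x)=x_j$. In population $j$, draw the potential outcomes from $P_{x_j}$ given $X=x$.

These $N$ populations have the same identified laws. In population $j$, $\Delta(\pi_j,\pi_k)=\omega$ for every $k\ne j$. Any lottery gives some $\pi_j$ weight at most $1/N$, so its worst-case regret is at least $(1-1/N)\omega$. Let $N\to\infty$.

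For the upper bound, fix $\lambda$ and put $f_b(z)=\sum_a\lambda_a\phi(z_b,z_a)$. Let $\mathcal N$ be the polytope of marginal vectors of laws on $\mathcal T$. For $\nu\in\mathcal N$, linear programming duality gives
$$\max_{P\text{ on }\mathcal T\text{ with marginals }\nu}\mathbb E_Pf_b=\min\Big\{\langle u,\nu\rangle:\sum_au_a(z_a)\ge f_b(z)\ \text{for all }z\in\mathcal T\Big\}.$$

The minimum is attained on a minimal face of the dual polyhedron. That face is the solution set of a subsystem of equalities, whose matrix comes from a finite list and whose right side is bounded by one. Its least-norm point therefore satisfies $\|u\|_\infty\le D$, where $D\ge1$ depends only on $\mathcal Z$ and $\mathcal T$.

Let $\mathcal U_b$ be the compact convex set of feasible $u$ obeying this bound. By the minimax theorem and the definition of $\omega$,
$$\min_{(u^b)\in\prod_b\mathcal U_b}\ \max_{\nu\in\mathcal N}\sum_b\lambda_b\langle u^b,\nu\rangle=\max_{\nu\in\mathcal N}\sum_b\lambda_b\min_{u\in\mathcal U_b}\langle u,\nu\rangle\le\omega.$$
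Take the minimizer of least Euclidean norm, which is measurable in $\lambda$, and set $H(b,\lambda;z)=\sum_au^b_a(z_a)$. Then, for every $z\in\mathcal T$,
$$H(b,\lambda;z)\ge f_b(z),\qquad \sum_b\lambda_bH(b,\lambda;z)\le\omega.$$

The estimate $\mathbb I(C=0)\,u^b_A\{Z(A)\}/e_A(X)$ has the same mean as $H$ given $X$, and it is bounded by $D/\eta$. Step 2 of A.6 therefore applies with $c=\omega$, $\beta=0$ and $v=(D/\eta)^2$. This gives the learning bound with $C_0=10D/\eta$. The bound is trivial if $n<v\log|\Pi|$ or $|\Pi|=1$.

Finally, run this learner in an uncensored trial with equal allocation. The lottery $\mathbb E\hat Q$ is the same for all $P'\sim P$. Since regret is convex in the lottery, the regret of $\mathbb E\hat Q$ under each such $P'\in\mathcal M_{\mathcal T}$ is at most $\omega+C_0\sqrt{\log|\Pi|/n}$. Letting $n\to\infty$ gives $r_{\mathcal M_{\mathcal T}}(P,\Pi)\le\omega$. □
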